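# Learning Polynomials with Neural Networks of Fixed Width

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask what happens when a two-layer network with $m$ exponential units is trained forever on a polynomial of degree $d$. The target is not representable, so the loss can vanish only if the weights diverge. First, we show that the best rate of gradient flow is $t^{-k/(k+d)}$ for a rational number $k$, and we bound $k$ from both sides by ratios of the width to tensor ranks of the target. Second, for a polynomial in one linear form, we find $k$ exactly: it is $m$ for complex weights and $m+1-d$ for real weights. Third, for a polynomial in one input variable, we show that from an open set of initializations the complex hidden weights arrange themselves into a shrinking regular $m$-gon, whose radius we compute.

## 1. Introduction

Many guarantees for training neural networks choose the accuracy first and the network second. An early example is the theorem of Andoni, Panigrahy, Valiant & Zhang (2014) on networks $g(x)=\sum_{i=1}^m\alpha_i\exp(w_i\cdot x)$ with complex weights. It says that gradient descent learns a degree-$d$ polynomial in $n$ variables to error $\eta$ once $m=\Omega(n^{6d}/\eta^3)$, and that it does so before the lower layer has moved appreciably.

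But what if we keep the network and go on training? Every fixed width eventually leaves the range of this theorem. No finite sum of exponentials is a nonconstant polynomial, so the error can tend to zero only if hidden units merge while their top weights blow up. We determine how fast this can happen, and what the network then looks like.

**The rate of learning.** With weights of norm at most $R$, the least possible error is $\Theta(R^{-k_m/d})$ for a rational number $k_m$. We show that this static quantity governs the dynamics. Gradient flow attains squared error $\Theta(t^{-k_m/(k_m+d)})$, and no initialization gives a faster rate. Whenever $k_m>k_{m-1}$, the rate is attained from an open set of initializations.

Let $r$ be the border Waring rank of the top-degree part of the target, and suppose that the target is a sum of $\rho$ polynomials, each in one linear form. For complex weights and $m\ge(d+1)\rho$, we prove
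$$\lfloor m/\rho\rfloor\ \le\ k_m\ \le\ (d+1)\lfloor m/r\rfloor .$$
When $r=\rho$, the best training time for error $\eta$ is therefore $\eta^{-2-\Theta_d(r/m)}$, so the overparameterization ratio appears in the exponent. A generic form of fixed degree has $r=\rho=\Theta(n^{d-1})$ (Alexander & Hirschowitz, 1995). A polynomial with $\ell$ monomials has $\rho\le2^{d-1}\ell$ in every dimension, by polarization. In this sense sparse polynomials can be learned at a faster rate than dense ones.

**Complex versus real weights.** For a polynomial in one linear form and every $m>d$, the best rates are exactly
$$t^{-m/(m+d)}\quad\text{(complex weights)},\qquad t^{-(m+1-d)/(m+1)}\quad\text{(real weights)}.$$
Andoni et al. found that complex weights help to escape local minima. For $d\ge2$ they also improve the exponent of convergence, even when the inputs and the target are real.

**The shape of the trained network.** To represent a monomial, Andoni et al. average hidden units over a circle, as in Cauchy's formula. We show that gradient flow finds the discrete version of this formula by itself. For a polynomial in one input variable and an open set of initializations, the $w_i$ approach the vertices of a shrinking regular $m$-gon. For the target $x_1^d$, this happens with positive probability under their random initialization.

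The closest earlier results concern divergence without rates. Kranz et al. (2025) prove that gradient flow on polynomial targets diverges for activations such as tanh. Their bound on the weights is $O(\sqrt t)$, and their experiments with deeper networks suggest logarithmic growth. Martinelli et al. (2025) observe units merging into finite differences, and expand the loss along such channels. Xu & Du (2023) obtain the rate $t^{-3}$ for several ReLU units learning one; there the weights stay bounded and the exponent does not grow with the width.

Our constructions are classical difference formulas (Lyness & Moler, 1967; Pinkus, 1999), and $k_m$ is a relative of the order of approximation in the theory of border rank (Bini, 1980). Section 4 adapts the characteristic exponents of Kurdyka et al. (2000), which Grandjean (2007) used at infinity and Choi & Hung (2024) used to obtain rates at a finite limit point. Its control function resembles the normalized margin of Lyu & Li (2020). Such methods yield an unspecified rational exponent. Our contribution is to identify the best exponent, show that it is attained, relate it to width and rank, and find the limiting configuration.

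We work with gradient flow on the population loss. The results are asymptotic in $t$, and we do not prove that a typical initialization attains the best rate.

## 2. Preliminaries

Fix a polynomial $f$ of degree $d\ge1$ in $n$ variables, with coefficients in $\mathbb F\in\{\mathbb R,\mathbb C\}$. The input distribution is either $\mathbb C(1)^n$, the uniform distribution on the unit torus, or the real Gaussian $\mathbf N(1)^n$. We write $\|h\|^2=\mathrm E|h(x)|^2$. Unnamed constants may depend on $f$, $n$, $m$ and the distribution. We write $A\sim B$ if $A/B\to1$.

**Neural networks.** A network is $g(x)=\sum_{i=1}^m\alpha_i\exp(w_i\cdot x)$, with $\alpha_i\in\mathbb F$, $w_i\in\mathbb F^n$ and the bilinear dot product. Let $\theta=(\alpha_i,w_i)_i$, and put
$$R=\|\theta\|,\qquad e=g-f,\qquad L=\|e\|^2 .$$
Since $L>0$ everywhere, $L\to0$ forces $R\to\infty$.

**Moments.** For a multi-index $J$, let $\mu_J(h)=\mathrm E\,\partial^Jh$. Expanding in monomials or in Hermite polynomials gives
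$$\|e\|^2=\sum_Jc_J|\mu_J(e)|^2,\qquad \mu_J(g)=\sum_i\alpha_i\chi(w_i)w_i^J. \tag{2.1}$$
On the torus, $c_J=1/J!^2$ and $\chi=1$. For the Gaussian, $c_J=1/J!$ and $\chi(w)=\exp(w\cdot w/2)$.

For a polynomial $P(s)$, let $\|P\|$ be the Euclidean norm of its coefficients. The operator $P(\partial)$ acts on a network by replacing $\alpha_i$ with $\alpha_iP(w_i)$. By (2.1), for $P$ of bounded degree,
$$|\mathrm E\,P(\partial)e|\le C\|P\|\,\|e\|. \tag{2.2}$$

**Ranks.** Let $f_d$ be the top-degree part of $f$. Its *border Waring rank* $r$ is the least number such that $f_d$ is a limit of sums of $r$ $d$-th powers of complex linear forms. Let $\rho$ be the least number such that $f=\sum_{j\le\rho}p_j(v_j\cdot x)$ over $\mathbb F$, with $\deg p_j\le d$. For homogeneous $f$, this is the Waring rank.

**Learning.** A *run* is a solution of $\dot\theta=-\nabla L$, with real and imaginary parts as Euclidean coordinates. By Cauchy–Schwarz,
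$$\|\theta(t')-\theta(t)\|\le\sqrt{(t'-t)L(t)}\qquad(t'\ge t), \tag{2.3}$$
so runs exist for all time. If a linear isometry preserves $L$, its fixed subspace is invariant under the flow.

**Definable sets.** By *definable* we mean globally subanalytic. The loss is a polynomial in $\alpha,\bar\alpha$ with coefficients real-analytic in $w$. So $L$ and $\nabla L$ are definable on
$$\Omega_M=\{\theta:\ \|w_i\|\le M\text{ for all }i\}.$$

**Fact 2.1** (van den Dries & Miller, 1996; D'Acunto, 2000 for (iv)).

1. *Sets described by first-order formulas in definable sets are definable. A definable subset of $\mathbb R$ is a finite union of points and intervals.*
2. *A definable function of one variable has, near infinity, a convergent Puiseux expansion, which may be differentiated term by term.*
3. *If a definable function $\psi>0$ has infimum $0$ on a definable set, then $\psi\to0$ along a definable curve in that set.*
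4. *For a definable $C^1$ function $G$ on $\mathbb R^N$, only finitely many real numbers are limits of $G(\theta_j)$ along sequences with $\|\theta_j\|\to\infty$ and $\|\theta_j\|\,\|\nabla G(\theta_j)\|\to0$.*

We refer to these statements as (i)–(iv).

## 3. Accuracy versus Size of the Weights

In this section we determine how large the weights must be for a given error.

**Theorem 3.1 (Representation).** *There is a rational $k_m\ge0$ such that*
$$\min_{\|\theta\|\le R}\|e\|=\Theta(R^{-k_m/d})\qquad(R\to\infty).$$
*If $m\le d$, then $k_m=0$. If $m>d$, then:*

*(a) $k_m\le m$, and $k_m\le m+1-d$ when $\mathbb F=\mathbb R$;*

*(b) $k_m\le(d+1)\lfloor m/r\rfloor$;*

*(c) if $N=\lfloor m/\rho\rfloor>d$, then $k_m\ge N$ when $\mathbb F=\mathbb C$, and $k_m\ge N+1-d$ when $\mathbb F=\mathbb R$.*

*In particular, for $f=p(v\cdot x)$ and $m>d$, we have $k_m=m$ over $\mathbb C$ and $k_m=m+1-d$ over $\mathbb R$.*

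The idea of the upper bounds is to delete hidden units with differential operators that preserve the target. A network that is too accurate would survive the deletion of all its units.

### 3.1. Deleting hidden units

**Lemma 3.2.** *Let $P$ have degree at most $m(d+1)$. Suppose that $P-1$ has no terms of degree at most $d$, and that $P(w_i)=0$ whenever $\|w_i\|>1$. Then $\|P(\partial)g-f\|\le C\|P\|\,\|e\|$.*

*Proof.* Since $P(\partial)f=f$, the new error is $\tilde e=P(\partial)e$. By (2.2), $|\mu_J(\tilde e)|\le C\|P\|\|e\|$ when all entries of $J$ are at most $m+d$.

For each coordinate $a$, the operator $\partial_a^{d+1}\prod_{\|w_i\|\le1}(\partial_a-w_{ia})$ annihilates $\tilde e$. This gives a monic recurrence for $\mu_J(\tilde e)$ in $J_a$. Its order is at most $m+d+1$, and its coefficients have total modulus at most $2^m$. Hence $|\mu_J(\tilde e)|\le2^{m|J|}C\|P\|\|e\|$ for all $J$. Now apply (2.1), using $c_J\le1/J!$. □

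Taking $P(s)=\prod_{\|w_i\|\ge1}\big(1-(s\cdot\bar w_i/\|w_i\|^2)^{d+1}\big)$ gives the following.

**Corollary 3.3.** *All units with $\|w_i\|\ge1$ can be deleted, and the others reweighted, so that $R$ and $\|e\|$ grow by at most constant factors.*

The minimum of $\|e\|$ over $\Omega_1\cap\{\|\theta\|\le R\}$ is a positive, nonincreasing, definable function of $R$. By Fact 2.1(ii), it is $\Theta(R^{-k_m/d})$ for some rational $k_m\ge0$. By Corollary 3.3, so is the unrestricted minimum. This proves the first claim of Theorem 3.1, and lets us assume $\|w_i\|\le1$ in (a) and (b).

### 3.2. The bound by width

Fix a real unit vector $u$ with $f_d(u)\ne0$, so that $\partial_u^df$ is a nonzero constant. Let $z_i=u\cdot w_i$ and $Q(s)=\prod_i(s-z_i)=\sum_lq_ls^l$. Since $Q(\partial_u)g=0$, (2.2) gives
$$\mathrm E\,\partial_u^jQ(\partial_u)f=O(\|e\|)\qquad(0\le j\le d).$$
This system is triangular, so
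$$q_0,\dots,q_d=O(\|e\|). \tag{3.1}$$
If $m\le d$, then $q_m=1$ shows that $k_m=0$. From now on let $m>d$.

Suppose that $0<\epsilon\le1$ and that at most $j$ of the $|z_i|$ exceed $\epsilon$. Apply $\partial_u^d\prod_{|z_i|>\epsilon}(1-\partial_u/z_i)$ to $f=g-e$ and take expectations. This gives a constant $c>0$ with
$$c\le R\epsilon^d+\|e\|\epsilon^{-j}. \tag{3.2}$$
For small $\|e\|$, take $j=m$ and $\epsilon=(2\|e\|/c)^{1/m}$. Then $R\ge c'\|e\|^{-d/m}$, so $k_m\le m$.

For real weights we need one more estimate.

**Lemma 3.4.** *If the $z_i$ are real, the $d$-th smallest of the $|z_i|$ is $O(\|e\|^{1/(m+1-d)})$.*

*Proof.* Call this value $\epsilon_0$, and assume that it is positive. Consider
$$\tilde Q(s)=\prod_i\frac{\epsilon_0s-z_i}{\max(\epsilon_0,|z_i|)} .$$
It is a product of $m$ real factors $as-b$ with $\max(|a|,|b|)=1$. At least $d$ factors have $a=1$, and at least $m-d+1$ have $|b|=1$. Such products form a compact family. Each member is real-rooted, has degree at least $d$, and vanishes at $0$ to order at most $d-1$.

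By Rolle's theorem, a multiple root of the derivative of a real-rooted polynomial is a root of the polynomial. So if the coefficients of $s^{d-1}$ and $s^d$ in some member both vanished, that member would vanish at $0$ to order at least $d+1$, which is impossible. By compactness, the larger of these two coefficients has modulus at least a positive constant. By (3.1), both are $O(\|e\|\epsilon_0^{d-1-m})$. □

We may therefore apply (3.2) with $\epsilon=C\|e\|^{1/(m+1-d)}$ and $j=m-d$. The last term of (3.2) tends to zero with $\|e\|$, so $k_m\le m+1-d$. This proves (a).

### 3.3. The bound by border rank

A high border rank lets us delete many units at once.

**Lemma 3.5.** *There is $\eta_0>0$ with the following property. Suppose that a complex network of width at most $m$ has $\|w_i\|\le1$, $\|e\|\le\eta_0$ and $\|\alpha\|\le R$, where $R\ge1$. Then it has at least $r$ units. Moreover, $r$ units can be deleted, and the others reweighted, so that $\|\alpha\|$ grows by a factor at most $2^r$ and $\|e\|$ by a factor at most $CR^{1+1/d}$.*

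*Proof.* Let $v(w)=(w^J)_{|J|=d}$. We have
$$f_d=\sum_{|J|=d}\mu_J(f)\frac{x^J}{J!},\qquad \frac{(w\cdot x)^d}{d!}=\sum_{|J|=d}w^J\frac{x^J}{J!}.$$
By the definition of $r$, there is $\Delta>0$ such that $(\mu_J(f))_{|J|=d}$ has distance at least $2\Delta$ from every span of fewer than $r$ vectors $v(w)$. If $\eta_0$ is small, then $\sum_i\alpha_i\chi(w_i)v(w_i)$ has distance at least $\Delta$ from every such span. In particular, there are at least $r$ units.

Let $S$ be a set of fewer than $r$ of the points $w_i$. By duality, some form $q$ of degree $d$ and norm $1$ vanishes on $S$ and satisfies $|\sum_i\alpha_i\chi(w_i)q(w_i)|\ge\Delta$. For some $i$, then,
$$\|w_i\|^d\ge|q(w_i)|\ge c/R .$$
The form $q(s)\,(s\cdot\bar w_i)/\|w_i\|$ has degree $d+1$ and bounded norm. It vanishes on $S$, and its modulus at $w_i$ is at least $c'R^{-1-1/d}$.

Now choose $i_1,\dots,i_r$ greedily. At step $l$, maximize $|p(w_i)|$ over all $i$ and all forms $p$ of degree $d+1$ and norm $1$ that vanish at $w_{i_1},\dots,w_{i_{l-1}}$. Let $(i_l,p)$ be a maximizer, and put $p_l=p/p(w_{i_l})$. Then $|p_l(w_i)|\le1$ for all $i$, and the previous paragraph gives $\|p_l\|\le CR^{1+1/d}$.

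Set $P_0=1$ and $P_l=P_{l-1}-P_{l-1}(w_{i_l})\,p_l$. By induction, $P_l$ vanishes at $w_{i_1},\dots,w_{i_l}$, and $|P_l(w_i)|\le2^l$ for all $i$. Also, $P_r-1$ is a form of degree $d+1$ and norm $O(R^{1+1/d})$. Apply Lemma 3.2 to $P_r$. □

Apply Lemma 3.5 repeatedly, for as long as the error is at most $\eta_0$. Throughout, $\|\alpha\|\le2^mR$. The error must exceed $\eta_0$ after at most $\lfloor m/r\rfloor$ rounds, since fewer than $r$ units would then remain. Thus $CR^{(1+1/d)\lfloor m/r\rfloor}\|e\|\ge\eta_0$, which proves (b).

### 3.4. Difference formulas

For (c), we give $N$ units to each summand $p(v\cdot x)$. Fix distinct $z_1,\dots,z_N\in\mathbb F$. Put $w_j=\epsilon z_jv$ and $M_l=\sum_j\alpha_j(\epsilon z_j)^l$, and solve the Vandermonde system $M_l=p^{(l)}(0)$ for $l<N$. Then $\|\alpha\|=O(\epsilon^{-d})$ and $|M_l|\le C^{l+1}\epsilon^{l-d}$. The error is
$$\sum_{l\ge N}M_l\,(v\cdot x)^l/l! .$$

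Over $\mathbb C$, let the $z_j$ be the $N$-th roots of unity. Then $M_{l+N}=\epsilon^NM_l$, so the error is $O(\epsilon^N)$.

Over $\mathbb R$, write $\prod_j(s-z_j)=\sum_lq_ls^l$. The $d$-th derivative of this polynomial has a real root, so we can translate the $z_j$ to make $q_d=0$. Then
$$M_N=-\sum_{l<d}q_l\epsilon^{N-l}M_l=O(\epsilon^{N+1-d}),$$
and the error is $O(\epsilon^{N+1-d})$. This completes the proof of Theorem 3.1.

## 4. Gradient Flow at Fixed Width

We now show that the flow attains the trade-off of Theorem 3.1.

**Theorem 4.1 (Rate of learning).** *Assume $k_m>0$.*

*(a) Suppose that a run stays in some $\Omega_M$ and has $L\to0$. Then there are a rational $k\in(0,k_m]$ and a number $G_\infty\in(0,\infty)$ such that, with $\beta=2k/d$,*
$$LR^\beta\to G_\infty,\qquad R^2\sim\beta(\beta+2)\,tL. \tag{4.1}$$
*In particular, $L\sim Ct^{-k/(k+d)}$ for some $C>0$. We call $k$ the order of the run.*

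*(b) No run has $L=o(t^{-k_m/(k_m+d)})$, whether or not its lower layer is bounded.*

*(c) Some run has order $k_m$. If $k_m>k_{m-1}$, this holds for all runs from a nonempty open set.*

For $f=p(v\cdot x)$, the condition $k_m>k_{m-1}$ holds at every $m>d$. For any $f$, it holds at infinitely many widths, by Theorem 3.1(c).

The main point of the proof is that a network with a good trade-off between error and norm cannot lose it under the flow. Fix $M$, and define
$$G_\beta=LR^\beta,\qquad \xi=-\frac{R\,\nabla L}{L},\qquad \xi_0=\langle\xi,\theta/R\rangle .$$
Then $R\nabla G_\beta=G_\beta\,(\beta\theta/R-\xi)$. Along a run,
$$\frac{d}{dt}\log L=-\frac{L}{R^2}\|\xi\|^2,\qquad \frac{d}{dt}\log R=\frac{L}{R^2}\,\xi_0. \tag{4.2}$$

For rational $\beta>0$, let $K_\beta$ be the set of finite limits of $G_\beta$ along sequences in $\Omega_M$ with $R\to\infty$ and $R\nabla G_\beta\to0$. This set is finite. To see this, apply Fact 2.1(iv) to $G_\beta$ times a semialgebraic $C^1$ cutoff that equals $1$ near $\Omega_M\cap\{R\ge1\}$ and vanishes near $0$ and outside $\Omega_{M+1}$.

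An *arc* is a definable curve in $\Omega_M$ along which $L\to0$. We parameterize it by $R$. By Fact 2.1(ii), $L\sim cR^{-\beta}$ for a rational $\beta>0$, which we call the *exponent* of the arc. Differentiating the expansions gives $\theta'(R)=\theta/R+o(1)$ and $\langle\xi,\theta'(R)\rangle\to\beta$. So on an arc of exponent $\beta$,
$$\liminf\|\xi\|\ge\beta,\qquad\text{and}\qquad \xi_0\to\beta\ \text{ if $\xi$ is bounded}. \tag{4.3}$$

**Lemma 4.2.** *Let $\beta>0$ be rational and let $c>0$.*

*(i) If $c\notin K_\beta$, there is $\lambda>0$ such that $\dot G_\beta<0$ at every point of $\Omega_M$ with $G_\beta=c$ and $L<\lambda$.*

*(ii) On $\Omega_M\cap\{G_\beta\le c\}$, we have $\|\xi\|\ge\beta-o(1)$ as $L\to0$. A run that stays in this set and starts with small enough loss has $L\to0$.*

*Proof.* Suppose that (i) fails. By (4.2) and Fact 2.1(iii), there is an arc on which $G_\beta=c$ and $\|\xi\|^2\le\beta\xi_0$. Its exponent is $\beta$, and $\xi$ is bounded on it. By (4.3),
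$$\|\xi-\beta\theta/R\|^2\le\beta^2-\beta\xi_0\to0 .$$
Hence $c\in K_\beta$, a contradiction.

An arc in $\{G_\beta\le c\}$ has exponent at least $\beta$. So the first claim of (ii) follows from (4.3) and Fact 2.1(iii). For small $L$, it gives
$$-\dot L\ge(\beta/2)^2L^2/R^2\ge c'L^{2+2/\beta},$$
which proves the second claim. □

*Proof of Theorem 4.1(a).* By Lemma 4.2(i), the run cannot cross a positive level outside $K_\beta$ upward at arbitrarily late times. Hence, for every rational $\beta>0$, the function $G_\beta$ has a limit in $[0,\infty]$ along the run. We first find a $\beta$ for which this limit is finite and positive.

Let $A=2k_m/d+1$ and $Z=\Omega_M\cap\{\|\xi\|\le A\}$. Use $u=-\log L$ as time, and put $v=\log R$. By (4.2),
$$\frac{dv}{du}=\frac{\xi_0}{\|\xi\|^2}\le\frac1{\|\xi\|}. \tag{4.4}$$
If the run eventually avoided $Z$, we would get $L=O(R^{-A})$, contrary to Theorem 3.1. So it visits $Z$ at arbitrarily late times.

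Let $B$ be the set of limits of $\xi_0$ along sequences in $Z$ with $L\to0$. By Fact 2.1(iii) and (4.3), $B$ is exactly the set of exponents of arcs in $Z$. It is definable and consists of rationals, so it is finite.

The function $\min_{\beta\in B}(G_\beta+1/G_\beta)$ stays bounded along every arc in $Z$. By Fact 2.1(iii), it is bounded on the part of $Z$ where $L$ is small. Therefore, for some $\beta\in B$, the limit $G_\infty$ of $G_\beta$ along the run lies in $(0,\infty)$. Theorem 3.1 gives $\beta\le2k_m/d$.

Next we recover the time. Since $\beta v-u$ converges, the mean of $dv/du$ on $[U,U+1]$ tends to $1/\beta$ as $U\to\infty$. By (4.4) and Lemma 4.2(ii),
$$dv/du\le1/\|\xi\|\le1/\beta+o(1).$$
It follows that
$$\int_U^{U+1}\left(\Big|\frac{dv}{du}-\frac1\beta\Big|+\Big|\frac1{\|\xi\|}-\frac1\beta\Big|\right)du\to0. \tag{4.5}$$
By (4.2),
$$\frac{dt}{du}=\frac{R^2}{L\|\xi\|^2},\qquad\text{where}\qquad \frac{R^2}{L}\sim G_\infty^{2/\beta}\exp\big((1+2/\beta)u\big).$$
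Since $1/\|\xi\|$ is bounded, integration with (4.5) gives $t\sim R^2/(\beta(\beta+2)L)$. This proves (4.1). □

By (4.5), there are arbitrarily late times at which both $\|\xi\|$ and $\xi_0$ are arbitrarily close to $\beta$. Along such times $R\nabla G_\beta\to0$. We record the consequence:
$$G_\infty\in K_\beta. \tag{4.6}$$

*Proof of Theorem 4.1(b).* Let $\beta=2k_m/d$, and suppose that $L=o(t^{-\beta/(\beta+2)})$. Summing (2.3) over dyadic intervals gives $R=o(t^{1/(\beta+2)})$. Then $LR^\beta\to0$, contrary to Theorem 3.1. □

*Proof of Theorem 4.1(c).* Take $M=1$ and $\beta=2k_m/d$. Let $m'$ be the least width with $k_{m'}=k_m$. Let $V$ be the subspace in which units $m',\dots,m$ have identical weights. It is invariant under the flow, and it is the whole space if $m'=m$. Its points are the networks of width $m'$, with an equivalent norm. So we can fix $c\notin K_\beta$ large enough that
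$$U=V\cap\{G_\beta<c,\ L<\lambda\}$$
is nonempty for every $\lambda>0$.

Consider a point of $V$ with $G_\beta\le c$ and some $\|w_i\|\ge1$. Corollary 3.3 reduces it to width at most $m'-1$, which gives $L\ge c'R^{-2k_{m'-1}/d}$. For small $L$, this contradicts $L\le cR^{-\beta}$.

So for small $\lambda$, the closure of $U$ lies in $\Omega_1$. By Lemma 4.2, runs from $U$ stay in $U$ and have $L\to0$. Part (a) applies to them, and their order is $k_m$ because $G_\beta$ stays bounded. □

The existence of a power law in (a) used only that $L$ is smooth, positive, and definable on each $\Omega_M$, since Fact 2.1(ii) then supplies some polynomial lower bound on $L$. It therefore also holds for real two-layer networks with biases and any analytic activation, such as tanh, when the inputs are bounded and the target is not representable. If such a network learns its target with a bounded lower layer, its weights grow like a power of $t$.

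## 5. Convergence to a Regular Polygon

In this section, $\mathbb F=\mathbb C$, $f=p(x_1)$ and $m>d$. The dimension $n$ is arbitrary. Let $\mathbf e_1$ be the first basis vector, and write
$$b=p^{(d)}\ne0,\qquad \zeta=\exp(2\pi i/m),\qquad c_*=c_{(m+d)\mathbf e_1}.$$

**Theorem 5.1.** *There is a nonempty open set $U$ such that every run entering $U$ satisfies*
$$w_j(t)=\epsilon(t)\big(\zeta^j\mathbf e_1+o(1)\big),\qquad \alpha_j(t)\sim\frac{b}{m\,(\epsilon(t)\zeta^j)^d},\qquad L(t)\sim c_*|b|^2|\epsilon(t)|^{2m},$$
*where $\epsilon(t)$ is complex and*
$$|\epsilon(t)|\sim\left(\frac{d^2}{4m^2(m+d)\,c_*\,t}\right)^{1/(2m+2d)} .$$

The radius thus depends on the target only through its degree.

The proof has two steps. We show that the polygon is a strict local optimum among difference formulas of the highest order. We then use Lemma 4.2 to trap the flow near it. Throughout, $M=1$, $\beta=2m/d$ and $G=G_\beta$.

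### 5.1. Local optimality of the polygon

The *shape* of a network is $(a,\omega)=(\alpha/R,\ R^{1/d}w)$. Let $\Sigma$ be the set of pairs $(a,\omega)$ with $\|a\|=1$ and
$$\sum_ja_j\omega_j^J=b\cdot\mathbf 1[J=d\mathbf e_1]\qquad\text{for all }|J|<m+d .$$
On $\Sigma$, define $\Gamma=c_*\big|\sum_ja_j\omega_{j1}^{m+d}\big|^2$.

**Observation 5.2.** *Consider a sequence of networks with $L\to0$ and $G$ bounded, whose shapes converge. Then the limit lies in $\Sigma$ and has $\Gamma\le\liminf G$.*

*Proof.* Put $\epsilon=R^{-1/d}\to0$. Then $w\to0$, so the limit has $\|a\|=1$. By (2.1),
$$\epsilon^{d-|J|}\mu_J(g)\to\sum_ja_j\omega_j^J,\qquad \mu_J(g)=\mu_J(f)+O(\epsilon^m).$$
This gives the equations of $\Sigma$. Also, $G\ge c_*|\epsilon^{-m}\mu_{(m+d)\mathbf e_1}(g)|^2\to\Gamma$. □

The set $\Sigma$ contains the circle $\Pi$ of regular polygons
$$\omega_j=\tau\zeta^j\mathbf e_1,\qquad a_j=\frac bm(\tau\zeta^j)^{-d},\qquad |\tau|^{2d}=|b|^2/m .$$
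On $\Pi$, the function $\Gamma$ equals $G_*=c_*|b|^2(|b|^2/m)^{m/d}$.

**Lemma 5.3.** *There is $\delta>0$ such that $\Gamma>G_*$ at all points of $\Sigma\setminus\Pi$ at distance at most $\delta$ from $\Pi$.*

*Proof.* Near $\Pi$, the $a_j$ are nonzero, and the $\omega_{j1}$ are distinct and nonzero. For $i\ge2$, the equations $\sum_ja_j\omega_{ji}\omega_{j1}^l=0$ for $l<m$ force $\omega_{ji}=0$. So we treat the $\omega_j$ as scalars.

Let $Q(s)=\prod_j(s-\omega_j)=\sum_lq_ls^l$. Evaluate the functional $P\mapsto\sum_ja_jP(\omega_j)$ on $s^iQ(s)$ for $0\le i\le d$, and on $s^dQ(s)/(s-\omega_j)$. This gives
$$q_1=\dots=q_d=0,\qquad \sum_ja_j\omega_j^{m+d}=-bq_0,\qquad a_j=\frac{-bq_0}{\omega_j^{d+1}Q'(\omega_j)} .$$

Write $-q_0=\tau^m$ and $\omega_j=\tau z_j$, choosing $\tau$ so that $z_j$ is near $\zeta^j$. The $z_j$ are the roots of
$$\hat Q(s)=s^m-1+h(s),\qquad h(s)=\sum_{d<l<m}h_ls^l,$$
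where $h$ is small. Put $A_j=1/(z_j^{d+1}\hat Q'(z_j))$, so that $a_j=b\tau^{-d}A_j$. The condition $\|a\|=1$ gives
$$\Gamma=c_*|b|^2|\tau|^{2m}=G_*\,(m\|A\|^2)^{m/d}.$$
If $h=0$, the shape lies in $\Pi$. It remains to show that $m\|A\|^2>1$ for small $h\ne0$.

The number $A_j$ is the residue of $s^{-d-1}/\hat Q(s)$ at $z_j$. We compute it on a fixed small circle about $\zeta^j$, expanding $1/\hat Q$ in powers of $h$. The substitution $s=\zeta^jy^{1/m}$ gives, for integers $\nu$ and $i\ge0$,
$$\operatorname{Res}_{s=\zeta^j}\frac{s^{\nu-1}}{(s^m-1)^{i+1}}=\frac{\zeta^{j\nu}}m\binom{\nu/m-1}{i}.$$
Hence
$$m\zeta^{jd}A_j=1+\sum_l\frac{m+d-l}{m}\,h_l\zeta^{jl}+\sum_{l,l'}\binom{\frac{l+l'-d}{m}-1}{2}h_lh_{l'}\zeta^{j(l+l')}+O(\|h\|^3).$$
Averaging the squared modulus over $j$ yields
$$m\|A\|^2=1+\frac1{m^2}\Big[\sum_l(m+d-l)^2|h_l|^2+d(m+d)\operatorname{Re}\sum_{l+l'=m}h_lh_{l'}\Big]+O(\|h\|^3).$$
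When $l+l'=m$,
$$(m+d-l)(m+d-l')=d(m+d)+ll'>d(m+d).$$
By the AM–GM inequality, the quadratic form in brackets is positive definite. □

### 5.2. Trapping the flow

*Proof of Theorem 5.1.* The points of $\Sigma$ at distance exactly $\delta$ from $\Pi$ form a compact set, possibly empty. Choose $c>G_*$ below all values of $\Gamma$ on this set, and so close to $G_*$ that $(G_*,c]$ misses the finite set $K_\beta$. Let
$$U=\{\theta:\ G<c,\ \ L<\lambda,\ \ \text{the shape has distance less than $\delta$ from }\Pi\}.$$

For small $\lambda$, Observation 5.2 shows that no network with $G\le c$ and $L<\lambda$ has its shape at distance exactly $\delta$ from $\Pi$. The closure of $U$ lies in $\Omega_1$, since $w=O(R^{-1/d})$ on it. By Lemma 4.2, runs from $U$ stay in $U$ and have $L\to0$.

These runs have order $m$, so $G\to G_\infty\in K_\beta$ by (4.6). Observation 5.2 and Lemma 5.3 give $G_*\le G_\infty\le c$. By the choice of $c$, we have $G_\infty=G_*$. The same two statements now show that every limit point of the shape lies in $\Pi$.

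This gives the three asymptotic formulas, with $R^2=|b|^2|\epsilon|^{-2d}/m$. Substituting them into (4.1), where $\beta(\beta+2)=4m(m+d)/d^2$, gives the formula for $|\epsilon|$.

It remains to check that $U$ is nonempty. Consider the map $(a,z)\mapsto(\sum_ja_jz_j^l)_{0\le l<2m}$ at the point $a_j=b\zeta^{-jd}/m$, $z_j=\zeta^j$. Its value is $b$ in positions $d$ and $m+d$, and $0$ elsewhere. Its Jacobian is a confluent Vandermonde matrix with nonzero column scalings, so it is invertible.

For small $\epsilon>0$, we can therefore move $(a,z)$ by $O(\epsilon)$ so that each position $l<d$ becomes $\epsilon^{d-l}\mu_{l\mathbf e_1}(f)$, while the other positions are unchanged. Put $w_j=\epsilon z_j\mathbf e_1$ and $\alpha_j=\epsilon^{-d}a_j/\chi(w_j)$. This network matches all moments of $f$ of degree below $m+d$, and (2.1) gives $L\sim c_*|b|^2\epsilon^{2m}$. As $\epsilon\to0$, we have $G\to G_*$ and the shape approaches $\Pi$. So the network lies in $U$ for small $\epsilon$. □

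## 6. Random Initialization

Andoni et al. start from $\alpha=0$, and draw the coordinates of the $w_j$ independently and uniformly from the circle of radius $1/\sqrt n$. The polygon can be reached from there.

**Theorem 6.1.** *Let $f=x_1^d$, let the inputs be drawn from $\mathbb C(1)^n$, and let $m>d$. With positive probability over this initialization, the run satisfies the conclusions of Theorem 5.1.*

*Proof.* The set $U$ is open, and runs depend continuously on their starting point. So it suffices to find one point in the support of the initialization whose run enters $U$.

Consider the networks
$$\alpha_j=a\zeta^{-jd},\qquad w_j=(\epsilon\zeta^j,z),\qquad a,\epsilon\in\mathbb R,\quad z\in\mathbb R^{n-1}.$$
They form the common fixed subspace of two isometries that preserve $L$. One sends $g$ to $\zeta^{-d}g(\zeta x_1,x_2,\dots,x_n)$ and shifts $j$ by one. The other conjugates the weights and sends $j$ to $-j$. So this subspace is invariant. On it, put
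$$y=\frac{ma\epsilon^d}{d!},\qquad S=\sum_{i\ge0}\frac{d!^2\,\epsilon^{2im}}{(d+im)!^2}\cdot\sum_J\frac{z^{2J}}{J!^2}.$$
By (2.1),
$$L=1-2y+y^2S=\Big(1-\frac1S\Big)+\frac{(yS-1)^2}{S}. \tag{6.1}$$

Start with $a=0$, and with $\epsilon$ and all entries of $z$ equal to $1/\sqrt n$. Here $L=1$ and $\partial_aL\ne0$, so $L(t)\le L(1)<1$ for $t\ge1$. By (6.1), the quantities $S,\epsilon,z,y$ then stay bounded, while $y$ and $R$ stay bounded away from zero.

Differentiate $L$ along the vector fields $a\partial_a$, $\ \epsilon\partial_\epsilon-d\,a\partial_a$ and $z\cdot\nabla_z$. Their lengths are $O(R)$, $O(R)$ and $O(\|z\|)$. The three derivatives are
$$2y(yS-1),\qquad y^2\epsilon\,\partial_\epsilon S\ge c\,\epsilon^{2m},\qquad y^2z\cdot\nabla_zS\ge c\|z\|^2 .$$
Therefore
$$|yS-1|+\epsilon^{2m}+\|z\|\le CR\|\nabla L\|=CL\|\xi\|. \tag{6.2}$$
By (6.1), the left side is at least $cL$. So $\|\xi\|$ is bounded below. Since $R^2=O(t)$ by (2.3), equation (4.2) gives $\frac d{dt}(1/L)\ge c/t$. Thus $L\to0$.

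As in the proof of Theorem 4.1(a), $\xi$ is bounded along a sequence of times tending to infinity. Along it, (6.2) gives $yS-1=O(L)$, $z=O(L)$ and $\epsilon\to0$. By (6.1),
$$y\to1,\qquad L\sim\frac{d!^2}{(m+d)!^2}\,\epsilon^{2m}=c_*b^2\epsilon^{2m}.$$
So $G\to G_*$ and the shape approaches $\Pi$ along this sequence. Hence the run enters $U$. □

The best rate cannot hold for every run that learns. For $d\ge2$ and a real target $p(x_1)$, real initializations stay real, and by Theorem 4.1(c) some of them have order $m+1-d<m$. We do not know whether almost every complex run that learns $p(x_1)$ has order $m$ and converges to a polygon. We also leave open whether the factor $d+1$ in Theorem 3.1(b) can be removed.
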